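# Threshold Exponents for Dual Search in Integer Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Sun (2006) showed that Lagrangian dual search recovers an optimal solution of a bounded integer program once the constraints are raised to a large enough power $p$. We study how large $p$ must be when there are $m\ge2$ constraints with values and right-hand sides in $\{1,\dots,N\}$, $N\ge4$, and the objective takes values in $\{0,\dots,\Delta\}$. The worst-case threshold for generating some optimal solution is found exactly and has order $N\ln(m\Delta)$. When there are several optimal solutions, the threshold of a prescribed noninferior one can be infinite, contrary to the wording of their theorem. For $\Delta=2$ and fixed $m$, its largest finite value is $\Theta(N^m)$. For $N=4$, the upper growth exponent of this value in $m$ equals the irrationality exponent of $\log_2 3$. We also show that, although the duality gap is nonincreasing in $p$, success and failure of dual search can alternate $2^n$ times on an instance of size $n^{O(1)}$. When $m$ is part of the input, the threshold is NP-hard to approximate within a factor $N^{1-\varepsilon}$, even if all points are listed and only one is feasible.

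**Key words:** computational complexity, integer programming, Lagrangian duality, linear forms in logarithms, $p$th power reformulation

## 1. Introduction

We study integer programs

$$(P)\qquad \min\{f(x)\mid g_j(x)\le b_j,\ j=1,\dots,m,\ x\in X\},\tag{1}$$

in which $X$ is a finite set of integer vectors, the $g_j$ and $b_j$ are positive, and the feasible set $S$ is nonempty. Let $f^*$ be the optimal value and $S^*$ the set of optimal solutions. A point $x^*\in S^*$ is *noninferior* if no $x\in S^*$ satisfies $g(x)\le g(x^*)$ and $g(x)\ne g(x^*)$.

Raising both sides of the constraints to a power $p>0$ leaves $S$ unchanged. It gives the *partial $p$th power* Lagrangian and dual problem

$$L_p(x,\lambda)=f(x)+\sum_{j=1}^m\lambda_j\big(g_j(x)^p-b_j^p\big),\qquad \theta(p)=\max_{\lambda\ge0}\min_{x\in X}L_p(x,\lambda).\tag{2}$$

With powers of vectors taken componentwise, linear programming duality gives

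$$\theta(p)=\min\Big\{\sum_x\mu_xf(x)\ \Big|\ \sum_x\mu_xg(x)^p\le b^p,\ \sum_x\mu_x=1,\ \mu\ge0\Big\}.\tag{3}$$

Let $G(p)$ be the set of points that minimize $L_p(\cdot,\lambda)$ for at least one dual optimal $\lambda$. We say that dual search *generates* these points. By complementary slackness, $G(p)$ contains the support of every optimal $\mu$ in (3). An optimal solution lies in $G(p)$ exactly when it belongs to an *optimal primal-dual pair* in the sense of Li and White (2000). The *threshold* of a set $Y\subseteq X$ is

$$\tau(Y)=\inf\{q\ge1\mid G(p)\cap Y\neq\emptyset\ \text{ for all }p\ge q\},\tag{4}$$

where $\inf\emptyset=\infty$. We write $\tau(x)$ for $\tau(\{x\})$.

Power transformations were introduced for continuous problems by Li (1995). They were carried over to integer programming, with sufficient conditions on $p$, by Li (1999), Li and White (2000) and Li and Sun (2000). For the formulation (2), Li and Sun (2006, Theorem 7) proved that $\theta(p)\to f^*$ and that $\tau(S)$ and $\tau(S^*)$ are finite. They did not estimate these thresholds, and they asked whether the duality gap is monotone in $p$ when $m\ge2$. Related properties are known to persist as a parameter grows. Examples are exactness of augmented Lagrangian duals (Feizollahi et al. (2017)) and supportedness of nondominated points under increasing convex transformations (Neussel and Stein (2026)). The closest quantitative result that we know concerns the exponential map. Bayer and Sturmfels (1998) proved that the polyhedron spanned by points $(t^{a_1},\dots,t^{a_m})$, with $a$ ranging over the exponents of a monomial module, has a constant face structure for $t>(m+1)!$. They report examples of Borisov and Popescu in which $t$ must be exponentially large. We know of no earlier worst-case lower bounds for (4).

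Theorem 7(iii) of Li and Sun (2006) is stated for every noninferior optimal solution $x^*$, and so asserts that $\tau(x^*)<\infty$. Its proof yields only $\tau(S^*)<\infty$, and the stronger assertion fails. Here and below we specify an instance by listing the values of $g$ and $f$. Any such list is realized by linear functions on a set of unit vectors.

EXAMPLE 1. Let $b=(3,3)$, and let the values $(g_1,g_2;f)$ be

$$s_1:(4,1;0),\qquad s_2:(1,4;0),\qquad y:(3,1;1),\qquad x^*:(2,3;1).$$

Both $y$ and $x^*$ are noninferior optimal solutions. Let $p\ge3$, $u=3^p-1$ and $v=4^p-1$, so that $v>2u$. At $\lambda_1=\lambda_2=1/(v-u)$, the minimizers of $L_p$ are exactly $s_1,s_2,y$. Give these points the positive weights $u^2/(v(v-u))$, $u/v$ and $(v-2u)/(v-u)$. The weights sum to one and make both inequalities in (3) tight. Hence they and $\lambda$ are optimal. Every dual optimal vector must therefore give the same value to $s_1,s_2,y$, which determines it uniquely. Thus $x^*\notin G(p)$ for all $p\ge3$.

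This paper determines how far the threshold theorem can be strengthened. Throughout, $m\ge2$, $N\ge4$ and $\Delta\ge1$ are integers, and $\mathcal P(m,N,\Delta)$ is the class of instances with

$$g(X)\cup\{b\}\subseteq\{1,\dots,N\}^m,\qquad f(X)\subseteq\{0,\dots,\Delta\}.$$

Our first group of results concerns the size of the thresholds. The worst case of $\tau(S^*)$ has order $N\ln(m\Delta)$. The worst finite value of $\tau(x^*)$ is much larger, and it is governed by how close two products of integers up to $N$ can be. The second group concerns individual instances. Dual search can imitate any parametric linear system whose coefficients are integer polynomials in $2^p,3^p,\dots$. It follows that, unless P = NP, no polynomial-time estimate of the threshold has a substantially better guarantee than the worst-case bound.

Section 2 treats the duality gap and the thresholds $\tau(S)$ and $\tau(S^*)$. Section 3 gives upper and lower bounds for a prescribed optimal solution. The simulation of parametric systems is proved in Section 4 and applied to computational complexity in Section 5. Section 6 concludes.

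## 2. Duality Gap and Generation of Some Optimal Solution

The monotonicity question has an elementary answer.

THEOREM 1. *If $0<p<q$, then $\theta(p)\le\theta(q)$. Equality is possible only if the common value belongs to $f(X)$.*

*Proof.* Let $\mu$ solve (3) for the exponent $q$. By the power mean inequality, $\mu$ is feasible for $p$, so $\theta(p)\le\theta(q)$. Suppose equality holds. Then $\mu$ is optimal for $p$. Let $\lambda$ be dual optimal for $p$. If $\lambda_j>0$, the $p$th power mean of $g_j$ under $\mu$ equals $b_j$, while its $q$th power mean is at most $b_j$. This forces $g_j=b_j$ on the support of $\mu$. Hence $\theta(p)=L_p(x,\lambda)=f(x)$ on that support. □

The ratio $(N^p-1)/((N-1)^p-1)$ increases strictly with $p$ (Li and Sun (2006, Lemma 3)). For $k\ge2$, let $\bar p(k)>1$ be the exponent at which it equals $k$. For $p\ge1$ the ratio lies between $e^{p/N}$ and $\frac32e^{p/(N-1)}$. Therefore

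$$(N-1)\ln(2k/3)\le\bar p(k)\le N\ln k.\tag{5}$$

The upper estimate in the next theorem is in the spirit of the surrogate constraint estimate of Li (1999).

THEOREM 2. *Over $\mathcal P(m,N,\Delta)$, the maximum of $\tau(S)$ is $\bar p(m)$ and the maximum of $\tau(S^*)$ is $\bar p(m\Delta)$. Both are attained by instances with a unique optimal solution.*

*Proof.* Fix $p\ge1$ and put $h(t)=t^p-1$ and $\epsilon=h(N-1)/h(N)$. Let $\mu$ solve (3). A constraint with $b_j=N$ is never violated. For any other constraint, Markov's inequality bounds the mass of the violating points by $h(b_j)/h(b_j+1)$. This is at most $\epsilon$, because $h$ is log-concave on $(1,\infty)$. Hence $\mu(S)\ge1-m\epsilon$.

If $p>\bar p(m)$, then $m\epsilon<1$ and the support of $\mu$ meets $S$. Let $p>\bar p(m\Delta)$ and suppose that the support misses $S^*$. It then contains a feasible point of value at least $f^*+1$, so $f^*+1\le\Delta$. Consequently $\theta(p)\ge(1-m\epsilon)(f^*+1)>f^*$, contrary to weak duality.

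For the lower bounds take $b_j=N-1$ for all $j$. For $j=1,\dots,m$, let $s_j$ have $f=0$, $g_j=N$, and all other constraint values 1. Let $y$ have $f=\Delta$ and all constraint values 1. If $p<\bar p(m)$, the uniform weights on the $s_j$ are optimal in (3) and leave every inequality slack. Then $\lambda=0$ is the only dual optimum, and $y$ is not generated. This settles $\tau(S)$, and also $\tau(S^*)$ when $\Delta=1$.

If $\Delta\ge2$, add a point $x^*$ with $g(x^*)=b$ and $f(x^*)=\Delta-1$. For $p<\bar p(m\Delta)$, put weight $\min\{\epsilon,1/m\}$ on each $s_j$ and the rest on $y$. This gives $\theta(p)\le\Delta\max\{0,1-m\epsilon\}<\Delta-1$. Since $L_p(x^*,\lambda)=\Delta-1$ for every $\lambda$, we have $x^*\notin G(p)$. □

In the first of these instances the gap equals $\Delta$ throughout $0<p\le\bar p(m)$. Thus a positive gap need not decrease strictly when $m\ge2$.

## 3. Threshold of a Prescribed Optimal Solution

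Let $T(m,N)$ be the largest *finite* value of $\tau(x^*)$ over all instances in $\mathcal P(m,N,2)$ and all their noninferior optimal solutions. By Theorem 2 and (5),

$$T(m,N)\ge(N-1)\ln(4m/3)\ge\tfrac18N\ln(100m).\tag{6}$$

Let $\delta(n,N)$ be the least positive value of $\ln(Q/P)$, where $P$ and $Q$ are products of $n$ integers from $\{1,\dots,N\}$. Note that $N^{-n}\le\delta(n,N)\le\ln2$.

Our upper bound adapts the determinant argument of Bayer and Sturmfels (1998, Lemma 2.4).

LEMMA 1. *For an instance in $\mathcal P(m,N,\Delta)$, the set $G(p)$ is the same for all $p>\ln(\Delta(m+2)!)/\delta(m,N)$.*

*Proof.* The dual problem is the linear program

$$\max\{r-\lambda^Tb^p\mid r-\lambda^Tg(x)^p\le f(x)\ (x\in X),\ \lambda\ge0\}.$$

Its feasible region is pointed. So $x\in G(p)$ if and only if the constraint of $x$ is active at the basic solution of some basis that is both primal and dual feasible. By Cramer's rule, this depends only on the signs of the minors of the matrix with rows

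$$(1,-g(x)^p,f(x))\ \ (x\in X),\qquad(0,-e_j,0)\ \ (j\le m),\qquad(1,-b^p,0),$$

where $e_j$ is the $j$th unit vector.

Each minor is a sum of at most $(m+2)!$ terms $cP^p$. Here $c$ is an integer with $|c|\le\Delta$, and $P$ is a product of $m$ integers from $\{1,\dots,N\}$. Collect the terms with equal $P$. If any remain, the one with the largest $P$ has absolute value at least $P^p$. The others total at most $\Delta(m+2)!\,P^pe^{-p\delta(m,N)}$ in absolute value. Hence every minor has constant sign in the stated range. □

For the lower bound, we make dual search compare two products. A *chain* consists of a reward $c\in\{1,2\}$ and layers $(w_\ell,u_\ell,v_\ell)$, $\ell=1,\dots,k$, of positive integers such that

$$2\le u_\ell<v_\ell\le N,\qquad w_k=1,\qquad v_k\ge2u_k.$$

Its *width* is $\sum_\ell w_\ell$. Put $W=c^{-1}\prod_\ell w_\ell$ and $R=\prod_\ell v_\ell/u_\ell$.

LEMMA 2. *Let $A$ and $B$ be chains of total width at most $m$, with $W_A\ge2W_B$ and $R_A<R_B$. Then*

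$$T(m,N)\ge\frac{\ln(W_A/W_B)}{10\ln(R_B/R_A)}.$$

*Proof.* *The instance.* Layer $\ell$ of each chain receives its own set $J_\ell$ of $w_\ell$ constraints. Their right-hand side is $b_\ell=u_\ell$ for $\ell<k$, and $b_k=u_k+1$. Pad to $m$ constraints with constraints $1\le1$. Every constraint value not specified below equals the right-hand side.

Each chain contributes the following infeasible points:

- one point with $f=2-c$ and value $v_1$ in all constraints of $J_1$;
- for each $\ell<k$ and $j\in J_\ell$, one point with $f=2$, value 1 in constraint $j$, and value $v_{\ell+1}$ in all constraints of $J_{\ell+1}$.

Write $u_A,b_A,\lambda_A$ and $u_B,b_B,\lambda_B$ for the data and multipliers of the last constraints of the two chains. Add points $x_A$ and $x_B$ with $f=2$, whose values in these two constraints are $(1,u_B)$ and $(u_A,1)$. They are the only feasible points, and both are noninferior optimal solutions.

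*The dual problem.* For one chain, put

$$\rho_\ell=\frac{w_\ell(v_\ell^p-b_\ell^p)}{u_\ell^p-1},\qquad E_0=c,\qquad E_\ell=(u_\ell^p-1)\max_{j\in J_\ell}\lambda_j.$$

Let $\kappa\ge0$. All points of the chain satisfy $L_p\ge2-\kappa$ if and only if

$$(v_\ell^p-b_\ell^p)\sum_{j\in J_\ell}\lambda_j\ge E_{\ell-1}-\kappa,\qquad\ell=1,\dots,k.\tag{7}$$

The left side is at most $\rho_\ell E_\ell$, with equality when the multipliers in $J_\ell$ are equal. The least value of $E_k$ compatible with (7) is therefore

$$\chi(\kappa)=\max\Big\{0,\ \frac{c}{\rho_1\cdots\rho_k}-\kappa\sum_{\ell=1}^k\frac1{\rho_\ell\cdots\rho_k}\Big\}.\tag{8}$$

For $x_A$ and $x_B$, the condition $L_p\ge2-\kappa$ reads

$$\kappa\ge\lambda_A(b_A^p-1)+\lambda_B(b_B^p-u_B^p),\qquad\kappa\ge\lambda_A(b_A^p-u_A^p)+\lambda_B(b_B^p-1).\tag{9}$$

All four coefficients in (9) are positive.

Now let $\kappa=2-\theta(p)$, and let $\lambda$ be dual optimal. Since $\chi(0)>0$, (9) forces $\kappa>0$. If the least values of $\lambda_A,\lambda_B$ allowed by (7) made both inequalities in (9) strict, continuity of $\chi$ would allow a smaller $\kappa$. Hence $\lambda_A$ and $\lambda_B$ equal these least values, and one inequality in (9) is tight. Moreover,

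$$L_p(x_B,\lambda)-L_p(x_A,\lambda)=\lambda_A(u_A^p-1)-\lambda_B(u_B^p-1)=\chi_A(\kappa)-\chi_B(\kappa).$$

We conclude that

$$x_A\in G(p)\iff\chi_A(\kappa)\ge\chi_B(\kappa).\tag{10}$$

*Estimates.* Let $p\ge p'=N\ln(100m)>21$, and put $\eta=1/(100m)$. Both $(b_\ell/v_\ell)^p$ and $u_\ell^{-p}$ are at most $\eta$. So $\rho_\ell$ differs from $w_\ell(v_\ell/u_\ell)^p$ by a factor in $[1-\eta,(1-\eta)^{-1}]$, and $\rho_\ell\ge2$. With $\sigma=\ln(W_A/W_B)$ and $\epsilon=\ln(R_B/R_A)$, this gives

$$\Big|\ln\frac{\chi_A(0)}{\chi_B(0)}-(p\epsilon-\sigma)\Big|\le-m\ln(1-\eta)<0.011.\tag{11}$$

Let $\psi=\max\{\chi_A(0),\chi_B(0)\}$. The tight inequality in (9), together with $b_k/u_k\le3/2$, gives $\kappa\le3(3/2)^p\psi$. The sum in (8) is at most $2/\rho_k\le3\cdot2^{-p}$. Since $9(3/4)^p<1/20$, both chains satisfy

$$\chi(0)-\psi/20\le\chi(\kappa)\le\chi(0).$$

By (10), $x_A$ is generated if $\chi_B(0)\le0.9\chi_A(0)$, and it is not generated if $\chi_A(0)\le0.9\chi_B(0)$.

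By (11), the first case holds for all large $p$, so $\tau(x_A)<\infty$. Let $p''=(\sigma-0.12)/\epsilon$. If $p''\ge p'$, the second case holds at $p''$, so $\tau(x_A)\ge p''$. Otherwise (6) gives $T(m,N)\ge p''/8$. Finally, $p''/8\ge\sigma/(10\epsilon)$ because $\sigma\ge\ln2$. □

To reach the order $N^m$, we need two consecutive integers that each split into $m$ factors of about equal size. Cyclotomic factorization is a familiar source of consecutive integers with small factors (see Balog and Wooley (1998)). Here the degrees must be balanced exactly.

LEMMA 3. *For every $m\ge2$ there are $d\ge1$ and monic polynomials $F_1,\dots,F_m\in\mathbb Z[t]$, each of degree $d$, whose product is $t^{md}-1$.*

*Proof.* Let $\varphi$ be Euler's function and $\Phi_a$ the $a$th cyclotomic polynomial. Put $\gamma=\prod_{j=1}^{m-1}\varphi(2j-1)$. Choose an odd $K_0$ that is divisible by $1,3,\dots,2m-3$ and by the odd part of $m\gamma$. By including enough odd primes, arrange that $\varphi(K_0)\le K_0/m^2$. Choose a prime $q\equiv1\pmod\gamma$ with $q>\max\{K_0,m^2\}$. Put $K=qK_0$ and $k=2^rK$, with $r$ so large that $2^r\ge K$ and $m\gamma\mid k$. Let $d=k/m$.

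The polynomial $t^k-1$ is the product, over $a\mid K$, of the *blocks*

$$\Phi_a(t^{2^r})=\prod_{i=0}^r\Phi_{2^ia}(t).$$

The factors on the right have degrees $\varphi(a)$ times $1,1,2,\dots,2^{r-1}$. Thus block $a$ has a monic divisor of each degree $i\varphi(a)$ with $0\le i\le2^r$. Its own degree is at most $2^r\varphi(K)\le k/m^2$.

Call block $a$ *good* if $q\mid a$, in which case $\gamma\mid\varphi(a)$. The good blocks have total degree

$$k(1-1/q)>(m-1)(d+k/m^2).\tag{12}$$

Build $F_1,\dots,F_{m-1}$ in turn. For $F_j$, multiply unused good blocks as long as the degree stays at most $d$. Then multiply by a monic divisor of the next good block, of the largest degree that still fits, and regard that block as used. This uses blocks of total degree at most $d+k/m^2$, so by (12) the supply suffices.

The degree still missing is a multiple of $\gamma$ and is less than $K\le2^r$. It is therefore the degree of a monic divisor of block $2j-1$, which is not good. Multiplying by this divisor completes $F_j$. Let $F_m$ be the remaining cofactor of $t^k-1$. □

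Let $\pi(N)$ be the number of primes up to $N$. For $H\ge1$, let $\Lambda_N(H)$ be the least value of $|\sum_qa_q\ln q|$, where $q$ runs over these primes and $a$ over the nonzero integer vectors with $\max_q|a_q|\le H$. Put

$$\omega_N=\limsup_{H\to\infty}\frac{\ln(1/\Lambda_N(H))}{\ln H}.$$

By Baker (1975, Theorem 3.1), there is a constant $C_N$ with $\Lambda_N(H)>H^{-C_N}$ for $H\ge2$. Hence $\omega_N<\infty$.

THEOREM 3. *Let $m\ge2$ and $N\ge4$.*

(i) *We have*

$$\frac{n}{15\,\delta(n,N)}\le T(m,N)\le\frac{\ln(2(m+2)!)}{\delta(m,N)},$$

*where the lower bound holds for every integer $n$ with $1\le n\le(m-2)/5$.*

(ii) *For fixed $m$, $T(m,N)=\Theta(N^m)$ as $N\to\infty$.*

(iii) *For fixed $N$, $T(m,N)=\Omega(m^{\pi(N)})$, and*

$$\limsup_{m\to\infty}\frac{\ln T(m,N)}{\ln m}=1+\omega_N.$$

*For $N=4$, this number is the irrationality exponent of $\log_23$.*

*Proof.* (i) The upper bound follows from Lemma 1. For the lower bound, choose $P=\prod_{i=1}^na_i$ and $Q=\prod_{i=1}^na_i'$ with $\ln(Q/P)=\delta(n,N)$. Give the ratio $a_i/a_i'$ to chain $A$ if it exceeds 1, and give its inverse to chain $B$ if it is less than 1. A ratio $v/u$ with $u\ge2$ is represented by the layer $(1,u,v)$. A ratio $v/1$ is represented by $(1,2,4)$, together with $(1,2,v)$ if $v>2$.

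Append $n$ layers $(2,2,3)$ to $A$ and $n$ layers $(1,2,3)$ to $B$. End both chains with $(1,2,4)$, and let both rewards be 1. The total width is at most $5n+2$, while $W_A/W_B=2^n$ and $R_B/R_A=Q/P$. Lemma 2 gives the bound.

(ii) The upper bound follows from $\delta(m,N)\ge N^{-m}$. For the lower bound, take the polynomials of Lemma 3 and put $t=\lfloor(N/8)^{1/d}\rfloor$. For large $N$ we have $2\le t^d/2\le F_j(t)\le2t^d$ for all $j$.

Distribute the ratios $F_j(t)/t^d$, $j\ge3$, as in (i). Each needs at most one layer. End $A$ with $(1,t^d,4F_1(t))$ and $B$ with $(1,F_2(t),4t^d)$. Give $A$ reward 1 and $B$ reward 2. All entries are at most $N$, the total width is at most $m$, and

$$W_A/W_B=2,\qquad R_B/R_A=t^{md}/(t^{md}-1).$$

Lemma 2 yields $T(m,N)\ge(t^{md}-1)/15=(1-o(1))(N/8)^m/15$.

(iii) There are $\binom{n+\pi(N)}n$ distinct products of at most $n$ primes up to $N$. Their logarithms lie in $[0,n\ln N]$. The pigeonhole principle and (i), with $n=\lfloor(m-2)/5\rfloor$, give

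$$T(m,N)\ge\frac{\binom{n+\pi(N)}n-1}{15\ln N}.\tag{13}$$

This proves the first claim. Unique factorization gives

$$\Lambda_N(n\log_2N)\le\delta(n,N)\le\Lambda_N(n/\pi(N))\qquad(n\ge\pi(N)).$$

Hence $\limsup_n\ln(1/\delta(n,N))/\ln n=\omega_N$, and the second claim follows from (i). For $N=4$ the primes are 2 and 3. In that case $1+\omega_4$ is the supremum of the $\nu$ for which $|\log_23-a/a'|<(a')^{-\nu}$ has infinitely many solutions in positive integers, which is the irrationality exponent. □

By (13), $T(m,N)$ is already exponential in $m$ when $N=m^2$. The large thresholds in Theorem 3 need only two optimal solutions, and by Theorem 2 they cannot occur with one. They are also specific to powers. If $g_j^p$ and $b_j^p$ are replaced by $e^{pg_j}$ and $e^{pb_j}$, the proof of Lemma 1 applies with 1 in place of $\delta(m,N)$.

## 4. Sets of Successful Exponents

We now describe how $G(p)$ can vary before it becomes constant. Let $M\ge2$. Consider a nonempty matrix $A(p)$ whose entries are polynomials with integer coefficients in $2^p,3^p,\dots,M^p$. Its *size* $s$ is the number of its entries plus the sum, over all monomials that occur, of the degree and the bit length of the coefficient. Put

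$$\Sigma(A)=\{p\ge1\mid A(p)z\le0\ \text{ for some }z\ge0,\ z\ne0\}.$$

THEOREM 4. *Given $A$ and an integer $H\ge1$, the following two instances can be listed in time polynomial in $s$, $\log M$ and $\log H$. In both, $f$ takes values in $\{0,1\}$, the numbers $m$ and $|X|$ are at most $(2s)^{O(1)}$, and $N\le(M+H)(2s)^{O(1)}$.*

(i) *An instance with a noninferior optimal solution $x^*$ such that $\{p\ge1\mid x^*\in G(p)\}=\Sigma(A)$.*

(ii) *An instance with a single feasible point $x^*$, which is generated at every $p\in\Sigma(A)$ and at no $p\in[1,H]\setminus\Sigma(A)$.*

*Proof.* *Normal form.* Introduce new unknowns through equations $z'=z+z$ and $z'=a^pz$, each written as two inequalities. With $O(s)$ such equations, every entry of the matrix becomes a sum of terms $\pm a^p$ with $1\le a\le M$, and there are $O(s)$ terms in all. The new unknowns are positive multiples of old ones, so $\Sigma(A)$ is unchanged.

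Multiply the matrix by $2^p-1$ and call the result $A(p)$ again. Its terms now have the form $u_i^p-v_i^p$, $i=1,\dots,r$, with $1\le u_i,v_i\le2M$. By adding zero terms we may assume $r\ge2$. Let $n$ be the number of columns.

*A basic instance.* There are $nr$ constraints, indexed by pairs $(j,i)$, all with right-hand side $\beta=2M(2n+1)$. The points are as follows.

- The point $x^*$ has $f=1$ and $g_{ji}=u_i$.
- For each row $k$, the point $y_k$ has $f=1$. Its value $g_{ji}$ is $v_i$ if term $i$ belongs to the entry $A_{kj}$, and $u_i$ otherwise.
- For each map $\sigma:\{1,\dots,n\}\to\{1,\dots,r\}$ that is constant apart from at most one argument, the point $s_\sigma$ has $f=0$. Its value $g_{ji}$ is $r\beta$ if $i=\sigma(j)$, and 1 otherwise.

There are at most $nr^2$ points $s_\sigma$, and they are exactly the infeasible points.

Fix $p\ge1$. Write $\lambda=t\nu$, where $t\ge0$ and $\nu$ is a probability vector. Put $D=(r\beta)^p-1$. The dual function equals $\min\{t\,a(\nu),\,1-t\,c(\nu)\}$, where

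$$a(\nu)=D\min_\sigma\sum_j\nu_{j\sigma(j)}-(\beta^p-1),\qquad c(\nu)=\beta^p-\min_{y\in S}\nu^Tg(y)^p\ge2n(2M)^p.$$

Call $\nu$ *balanced* if $\nu_{ji}=z_j/r$ for a probability vector $z$. For every balanced $\nu$, we have $a(\nu)=a_0:=D/r-(\beta^p-1)>0$.

If $a(\nu)\le0$, the dual function is nonpositive for all $t$. If $a(\nu)>0$, its maximum over $t$ is $a(\nu)/(a(\nu)+c(\nu))$, attained only where its two terms agree. Thus the optimal directions $\nu$ are those that maximize $a(\nu)/c(\nu)$.

We claim that they are balanced. Suppose $\nu$ is not, and let $\bar\nu$ be the balanced vector with $z_j=\sum_i\nu_{ji}$. Let $\eta=\max_{j,i}(\bar\nu_{ji}-\nu_{ji})$ be attained at $(j_0,i_0)$. Then $0<r\eta\le1$. Average over the maps with $\sigma(j_0)=i_0$ that are constant elsewhere. Since $D\ge ra_0$, this gives

$$a(\nu)\le a_0-D\eta\le a_0(1-r\eta).$$

The positive and negative parts of $\nu-\bar\nu$ have the same total, which is at most $nr\eta$. Therefore

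$$c(\nu)\ge c(\bar\nu)-nr\eta(2M)^p\ge c(\bar\nu)(1-r\eta/2).$$

Hence $a(\nu)/c(\nu)<a(\bar\nu)/c(\bar\nu)$, which proves the claim.

For balanced $\nu$, the number $c_0=\beta^p-\nu^Tg(x^*)^p$ does not depend on $z$. By construction,

$$\nu^T\big(g(x^*)^p-g(y_k)^p\big)=\frac{(A(p)z)_k}r,\qquad c(\nu)=c_0+\frac1r\max\Big\{0,\max_k(A(p)z)_k\Big\}.$$

At an optimal multiplier, therefore, $x^*$ minimizes $L_p$ exactly when $A(p)z\le0$. Conversely, any probability vector $z$ with $A(p)z\le0$ minimizes $c$ among balanced vectors, and so gives an optimal multiplier. Thus $x^*\in G(p)$ if and only if $p\in\Sigma(A)$, and in that case $\theta(p)=a_0/(a_0+c_0)$.

*Two more constraints.* Add two constraints with right-hand side $B\ge2$. Give $x^*$ and all $s_\sigma$ the values $(1,1)$ in them. Replace each $y_k$ by two copies with values $(B',1)$ and $(1,B')$. Suppose that

$$(B')^p+1<2B^p.\tag{14}$$

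Nonzero multipliers on the new constraints then strictly lower $L_p$ at $x^*$, at every $s_\sigma$, and at one or both copies of each $y_k$. So these multipliers vanish at every dual optimum, and the preceding conclusion is unchanged.

For (i), take $B=B'=2$. Then (14) holds for every $p\ge1$, and the new constraints make $x^*$ noninferior.

For (ii), take $B=4H$ and $B'=B+1$. Now $x^*$ is the only feasible point. Condition (14) holds for $1\le p\le H$, because $e^{1/4}+1/4<2$. It remains to treat an arbitrary $p\in\Sigma(A)$. Deleting all copies of the $y_k$ cannot lower $\theta(p)$, and it leaves the new constraints slack at every point. The analysis of the basic instance, with no rows, then gives $\theta(p)\le a_0/(a_0+c_0)$. The multiplier obtained from a solution $z$, extended by two zeros, attains this value and generates $x^*$. □

EXAMPLE 2. Let $[\alpha_j,\beta_j]$ be finitely many intervals with positive integer endpoints. The inequalities $(2^{\alpha_j}-2^p)z_j\le0$ and $(2^p-2^{\beta_j})z_j\le0$ have a nonzero nonnegative solution exactly when $p$ lies in the union of the intervals. Every such union is therefore the set of exponents $p\ge1$ at which some noninferior optimal solution is generated.

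## 5. Complexity of Threshold Exponents

Parametric linear programs can change their optimal basis exponentially often (Murty (1980)). We need a system in which a single parameter encodes a truth assignment. The device for this, which enforces integrality through one concave square, comes from the hardness proofs of Pardalos and Vavasis (1991) and Matsui (1996).

Let $\mathcal F$ be a 3-CNF formula in $n$ variables, without repeated clauses, and put $\gamma_i=9^{-i}$. For unknowns $\xi_i\ge0$ and $\zeta_{ij}\ge0$ $(i<j)$, define

$$Z(\xi)=\sum_i\gamma_i\xi_i,\qquad Y=\sum_i\gamma_i^2\xi_i+2\sum_{i<j}\gamma_i\gamma_j\zeta_{ij}.$$

For a clause $C$, let $C(\xi)$ be the sum of its literals, each read as $\xi_i$ or $1-\xi_i$. Given a real number $t$, consider the system

$$\xi_i<1,\qquad\zeta_{ij}>\xi_i+\xi_j-1,\qquad C(\xi)>\tfrac12\ \ (C\in\mathcal F),\qquad Y-2tZ(\xi)+t^2<\frac{\gamma_n^2}{24}.\tag{15}$$

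LEMMA 4. *If $|t-Z(\hat\xi)|\le\gamma_n/5$ for some satisfying assignment $\hat\xi\in\{0,1\}^n$, then (15) is solvable. If (15) is solvable, then $|t-Z(\hat\xi)|<5\gamma_n/12$ for some satisfying assignment $\hat\xi$.*

*Proof.* For the first claim, take $\xi=\hat\xi$ and $\zeta_{ij}=\hat\xi_i\hat\xi_j$, so that $Y=Z(\xi)^2$. The first two groups of inequalities hold weakly and the others hold strictly. Shrinking $\xi$ and increasing $\zeta$ slightly gives a solution.

For the second claim, take a solution and put $\epsilon_i=\min\{\xi_i,1-\xi_i\}$. We have $\xi_i-\xi_i^2\ge\epsilon_i/2$ and

$$\xi_i\xi_j-\zeta_{ij}\le\min\{\xi_i\xi_j,(1-\xi_i)(1-\xi_j)\}\le\epsilon_i.$$

Since $\sum_{j>i}\gamma_j\le\gamma_i/8$, it follows that $Y-Z(\xi)^2\ge\frac14\sum_i\gamma_i^2\epsilon_i$. The last inequality in (15) now gives

$$\tfrac14\sum_i\gamma_i^2\epsilon_i+(t-Z(\xi))^2<\gamma_n^2/24.$$

Hence $|t-Z(\xi)|<\gamma_n/4$ and $\sum_i\gamma_i\epsilon_i<\gamma_n/6$. In particular, every $\epsilon_i$ is less than $1/6$. Round $\xi$ to the nearest binary vector $\hat\xi$. A clause violated by $\hat\xi$ would have $C(\xi)<1/2$, so $\hat\xi$ satisfies $\mathcal F$. The bound on $|t-Z(\hat\xi)|$ follows from the triangle inequality. □

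In the next theorem, instances are given by listing $b$ and all values of $g$ and $f$ in binary. The number $N$ is the largest constraint value or right-hand side, and $m$ is part of the input.

THEOREM 5. *Consider instances with objective values in $\{0,1\}$ and a single feasible point $x^*$.*

(i) *For every fixed $\varepsilon>0$, it is NP-hard to distinguish instances in which $x^*\in G(p)$ for all $p\ge1$ from instances in which $x^*\notin G(p)$ for some integer $p>N^{1-\varepsilon}$. In particular, for $0<\varepsilon<1$, the threshold $\tau(S)=\tau(S^*)$ is NP-hard to approximate within a factor $N^{1-\varepsilon}$.*

(ii) *For every $n\ge2$ there are an instance of size $n^{O(1)}$ and integers $p_1<q_1<p_2<\dots<q_{2^n-1}<p_{2^n}$ such that $x^*$ is generated at every $q_i$ and at no $p_i$.*

*Proof.* Put $U=9^{n+2}$, and substitute

$$t=t(p)=4\Big(\frac U{U+1}\Big)^p-1$$

in (15). Homogenize with an unknown $\xi_0$, which the inequality $\xi_1<\xi_0$ forces to be positive. Multiply all inequalities by $24\cdot81^n(U+1)^{2p}$. The system takes the form $A(p)^Ty>0$, $y\ge0$, where $A$ is a matrix as in Section 4, with $M=U+1$ and size $n^{O(1)}$. By Ville's theorem of the alternative, this system is solvable if and only if $A(p)z\le0$ has no solution with $z\ge0$, $z\ne0$. That is, (15) is solvable exactly when $p\notin\Sigma(A)$.

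Apply Theorem 4(ii) with $H=2U$. The resulting instance has size $n^{O(1)}$, and $N\le Un^{O(1)}$.

The function $t(p)$ is decreasing, with $t(U)\ge4/e-1>1/8$ and $t(2U)\le0$. Also $t(p)-t(p+1)\le4/U<\gamma_n/20$. Hence every number in $[0,1/8]$ lies within $\gamma_n/20$ of $t(p)$ for some integer $p\in[U,2U]$. The interval $[0,1/8]$ contains $Z(\hat\xi)$ for every binary $\hat\xi$.

(i) If $\mathcal F$ is unsatisfiable, Lemma 4 gives $\Sigma(A)=[1,\infty)$, so $x^*$ is always generated. If $\mathcal F$ is satisfiable, Lemma 4 gives an integer $p\in[U,2U]$ outside $\Sigma(A)$, and $x^*\notin G(p)$. For all sufficiently large $n$ we have $U>N^{1-\varepsilon}$.

(ii) Let $\mathcal F$ have no clauses. The $2^n$ numbers $Z(\hat\xi)$ are distinct multiples of $\gamma_n$. For each of them, and for each midpoint of two consecutive ones, choose an integer $p\in[U,2U]$ with $t(p)$ within $\gamma_n/20$ of it. By Lemma 4, exponents of the first kind lie outside $\Sigma(A)$. Exponents of the second kind lie in $\Sigma(A)$, because $1/2-1/20>5/12$. The two kinds alternate. □

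By Theorem 2 and (5), all instances in Theorem 5 satisfy $1\le\tau(S)\le N\ln m$. Thus the estimate $N\ln m$, which ignores the structure of the instance, is nearly the best that polynomial time can guarantee unless P = NP.

REMARK 1. Every threshold constructed in this paper also occurs in a linear program over a full binary cube. Given points $x^1,\dots,x^K$, use variables $y\in\{0,1\}^K$, the objective $\sum_kf(x^k)y_k$, and the constraints $1+\sum_k(g_j(x^k)-1)y_k\le b_j$. With $\sigma=\sum_ky_k$, add the constraints $1+\sigma\le2$ and $K+1-\sigma\le K$.

The two added constraints contribute nothing to $L_p$ at unit vectors. For $p>1$ and multipliers $t2^{1-p}$ and $tK^{1-p}$, $t>0$, their contribution is strictly convex in $\sigma$ with minimum 0 at $\sigma=1$. A large $t$ therefore excludes all other binary vectors. Hence, for $p>1$, the dual value and the generated unit vectors are those of the original instance. The largest constraint value grows by a factor of at most $K$.

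## 6. Concluding Remarks

The partial $p$th power reformulation improves the dual value monotonically, but the points generated by dual search behave much less regularly. For integer data, an exponent of order $N\ln(m\Delta)$ is sufficient, and in the worst case necessary, to generate some optimal solution. A prescribed optimal solution may be lost for all large exponents. When it is eventually recovered, the required exponent can have order $N^m$ for fixed $m$. Even with one feasible point, success at one exponent does not imply success at the next, and the threshold is hard to approximate.

Two questions remain. The bounds in Theorem 3(i) differ by a factor of order $\ln m$ and by a constant factor in the first argument of $\delta$. They give the order in $N$ and the upper growth exponent in $m$, but not the exact order when both parameters grow. Also, the constructions of Sections 4 and 5 use many constraints, and we do not know how many alternations are possible when $m$ is fixed.

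## References

1. Baker, A. (1975), *Transcendental Number Theory*, Cambridge University Press, Cambridge.
2. Balog, A. and Wooley, T.D. (1998), On strings of consecutive integers with no large prime factors, *Journal of the Australian Mathematical Society, Series A*, 64, 266–276.
3. Bayer, D. and Sturmfels, B. (1998), Cellular resolutions of monomial modules, *Journal für die reine und angewandte Mathematik*, 502, 123–140.
4. Feizollahi, M.J., Ahmed, S. and Sun, A. (2017), Exact augmented Lagrangian duality for mixed integer linear programming, *Mathematical Programming*, 161, 365–387.
5. Li, D. (1995), Zero duality gap for a class of nonconvex optimization problems, *Journal of Optimization Theory and Applications*, 85, 309–324.
6. Li, D. (1999), Zero duality gap in integer programming: P-norm surrogate constraint method, *Operations Research Letters*, 25, 89–96.
7. Li, D. and Sun, X.L. (2000), Success guarantee of dual search in nonlinear integer programming: P-th power Lagrangian method, *Journal of Global Optimization*, 18, 235–254.
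8. Li, D. and Sun, X.L. (2006), Towards strong duality in integer programming, *Journal of Global Optimization*, 35, 255–282.
9. Li, D. and White, D.J. (2000), P-th power Lagrangian method for integer programming, *Annals of Operations Research*, 98, 151–170.
10. Matsui, T. (1996), NP-hardness of linear multiplicative programming and related problems, *Journal of Global Optimization*, 9, 113–119.
11. Murty, K.G. (1980), Computational complexity of parametric linear programming, *Mathematical Programming*, 19, 213–219.
12. Neussel, F. and Stein, O. (2026), On supportedness-promoting image space transformations in multiobjective optimization, *Optimization*, DOI 10.1080/02331934.2026.2680422.
13. Pardalos, P.M. and Vavasis, S.A. (1991), Quadratic programming with one negative eigenvalue is NP-hard, *Journal of Global Optimization*, 1, 15–22.
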